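# Adversarial Principal Component Analysis with Unknown Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much can outliers tilt the output of PCA if the adversary does not know how many components will be kept? We prove that, for outliers of total energy $\varepsilon$, the eigengaps of all the principal subspaces tilted by at least $\theta$ add up to at most $\pi\varepsilon/\theta$. This holds for any data, any number of outliers and any ambient dimension, and the constant is optimal for every $\theta<\pi/2$. Earlier sharp bounds control only the largest of these gaps. We deduce the exact worst-case distribution of the error of PCA with a random cutoff. On finely spaced spectra, a single outlier spread over a Cantor-like set of principal components approaches this distribution at all angles simultaneously.**

## I. Introduction

Principal Component Analysis (PCA) produces a chain of nested subspaces $X_1\subset X_2\subset\cdots$, from which the analyst picks one. This choice is usually made after the data are collected, so someone who plants outliers in the data may not know which subspace to attack.

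Pimentel-Alarcón, Biswas and Solís-Lemus [1] found the worst outlier when the data have rank $r$ and the analyst keeps $r$ components. Their formula for the largest error simplifies to $\frac12\arcsin(\|\mathbf y\|^2/\lambda_r^2)$, where $\lambda_r\ge\|\mathbf y\|$ is the smallest nonzero singular value. Their outlier lies in the plane of the $r^{\rm th}$ and $(r+1)^{\rm th}$ singular vectors. Unless it is large enough to reorder the singular values, it has no effect on an analyst who keeps $r-1$ components. What does it cost to tilt many subspaces of the chain at once?

One might expect a large discount. An outlier with comparable components along $d$ singular vectors couples about $d^2$ pairs of them, and each pair acts on every subspace that separates it. We show that the discount is nevertheless bounded. For small angles, the prices of the individual subspaces add up, and the adversary can save a factor of $2\pi$ but no more. We find the optimal constant at every angle and construct outliers that approach it.

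### Organization of the paper

Section II contains the model and the theorems, and Section III compares them with earlier work. Section IV works out two examples. All proofs are in Section V.

## II. Model and Main Results

Let $\mathbf X\in\mathbb R^{d\times n}$ be a data matrix of any rank, with singular values $\lambda_1\ge\dots\ge\lambda_d$, padded with zeros if needed. The $r^{\rm th}$ *gap* is the interval $(\lambda_{r+1}^2,\lambda_r^2)$, and its length is
$$\Delta_r:=\lambda_r^2-\lambda_{r+1}^2 .$$
We only consider dimensions $1\le r<d$ with $\Delta_r>0$.

The adversary appends a matrix $\mathbf Y$ of outliers, with any number of columns and total *energy* $\varepsilon:=\|\mathbf Y\|_F^2$. Write $X_r$ and $Z_r$ for the spans of the $r$ leading left singular vectors of $\mathbf X$ and of $[\mathbf X\ \ \mathbf Y]$. Ties in $Z_r$ may be broken arbitrarily.

**Definition 1** (Largest principal angle [2]). *For subspaces $X,Z$ of equal dimension, with orthogonal projections $\mathbf P_X,\mathbf P_Z$, this is the angle $\varphi\in[0,\pi/2]$ given by $\sin\varphi=\|(\mathbf I-\mathbf P_X)\mathbf P_Z\|$.*

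This angle is a metric. It comes with unit *principal vectors* $\mathbf x\in X$ and $\mathbf z\in Z$ satisfying $\mathbf P_X\mathbf z=\cos\varphi\,\mathbf x$ and $\mathbf P_Z\mathbf x=\cos\varphi\,\mathbf z$. We write $\varphi_r$ for the largest principal angle between $X_r$ and $Z_r$.

**Theorem 1.** *For all $\mathbf X$, $\mathbf Y$ and $\theta\in(0,\pi/2]$,*
$$\sum_{r\,:\ \varphi_r\ge\theta}\Delta_r\ \le\ \frac{\pi}{\theta}\,\|\mathbf Y\|_F^2. \tag{1}$$
*For each $\theta<\pi/2$ the constant $\pi/\theta$ is optimal, even for a single outlier.*

Thus tilting every dimension in a set $R$ by $\theta$ requires energy at least $\frac\theta\pi\sum_{r\in R}\Delta_r$.

The matching outliers all come from one formula. Let $S$ be a finite union of disjoint intervals $[a_j,b_j]$ with $a_j<b_j$, where each $a_j$ is an eigenvalue of $\mathbf X\mathbf X^\top$ with unit eigenvector $\mathbf u_j$. Define
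$$\mathbf y_S:=\sum_j\sqrt{p_j}\,\mathbf u_j,\qquad p_j:=(b_j-a_j)\prod_{l\ne j}\frac{b_l-a_j}{a_l-a_j}. \tag{2}$$
This outlier moves each eigenvalue $a_j$ to $b_j$, and its energy is the length $|S|$.

**Theorem 2.** *Let $\mathbf X$ be any data matrix, $R$ any set of dimensions, and $\theta\in(0,\pi/2)$. Put*
$$S=\bigcup_{r\in R}\Big([\lambda_{r+1}^2,\ \lambda_{r+1}^2+\Delta_r\sin\theta]\ \cup\ [\lambda_r^2,\ \lambda_r^2+\Delta_r\sin\theta]\Big).$$
*Then $\mathbf y_S$ has energy at most $2\sin\theta\sum_{r\in R}\Delta_r$, and it gives $\varphi_r\ge\theta$ for every $r\in R$.*

So on every data set, (1) gives the cheapest simultaneous attack to within a factor of $2\pi$, and one outlier suffices for this.

On finely spaced spectra the factor disappears. Fix a window $W\subset[\lambda_d^2,\lambda_1^2]$, a closed interval of length $L>0$. After the adversary has acted, draw a cutoff $\mu$ uniformly from $W$. Let $r(\mu):=\#\{j:\lambda_j^2>\mu\}$, and call the resulting error $\varphi:=\varphi_{r(\mu)}$.

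**Theorem 3.** *Let $\eta:=\varepsilon/L\in(0,1/2]$.*

*(a) For any data, any outliers of energy $\varepsilon$, and every $\theta\in(0,\pi/2)$,*
$$\mathbb P(\varphi\ge\theta)\le\min\Big\{1,\frac{\pi\eta}{\theta}\Big\},\qquad \mathbb E\,\varphi\le\pi\eta\Big(1+\ln\frac1{2\eta}\Big). \tag{3}$$

*(b) Keep $W$ and $\varepsilon$ fixed, and take any sequence of data matrices, each admitting $W$ as a window, in which the longest gap meeting $W$ tends to zero. For each matrix there is a single outlier of the form (2), with energy $\varepsilon$, such that along the sequence*
$$\mathbb P(\varphi\ge\theta)\ \longrightarrow\ \min\Big\{1,\frac{\pi\eta}{\theta}\Big\}\qquad\text{for every }\theta\in(0,\pi/2).$$

In other words, the worst-case error is distributed as $\min\{\pi/2,\ \pi\eta/U\}$, with $U$ uniform on $(0,1)$. The outliers in (b) do not depend on $\theta$. They are therefore asymptotically optimal for every continuous increasing loss, and the bound on $\mathbb E\,\varphi$ is sharp too. We do not prove a rate of convergence in (b).

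**Remark 1.** *The analyst does not need the clean singular values. The bounds (3) also hold if $\mu$ is applied to the squared singular values of $[\mathbf X\ \ \mathbf Y]$, with any dimension other than $r(\mu)$ counted as an error of $\pi/2$.*

**Remark 2.** *If the adversary adds columns of energy $\varepsilon_+$ and deletes columns of energy $\varepsilon_-$, then (1) holds with right side $\frac\pi\theta(\sqrt{\varepsilon_+}+\sqrt{\varepsilon_-})^2$. For any symmetric perturbation $\mathbf E$ of a symmetric matrix, it holds with right side $\frac{2\pi}\theta\|\mathbf E\|_*$, where $\|\cdot\|_*$ is the nuclear norm. We do not know whether this $2\pi$ can be lowered to $\pi$.*

## III. Related Work

The literature on **adversarial PCA** that follows [1] treats the dimension as known. Li, Lai and Cui [3] allow data of higher rank and modifications of the whole matrix, and find the optimal attack on one prescribed subspace.

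The sharp results in **subspace perturbation theory** also concern one subspace at a time. Seelmann's semidefinite version [4] of the Davis–Kahan theorem [5] states that $\varphi_r\le\frac12\arcsin(\|\mathbf Y\|^2/\Delta_r)$ when $\|\mathbf Y\|^2<\Delta_r$. For $\theta\le\pi/4$, this bounds each term of (1) by $\|\mathbf Y\|^2/\sin2\theta$, and summing loses a factor $d-1$. Averaging over a cutoff is a device of Connes [6]. It bounds the integrated squared Frobenius distance between the projections by $\sqrt d\,\|\mathbf Y\mathbf Y^\top\|_F$, which again grows with $d$.

The closest work is on **differences of spectral projections**, and rests on Krein's spectral shift function [7]. Kostrykin and Makarov [8] analyzed Krein's example, where this function is constant on an interval. Pushnitski [9] expressed the essential spectrum of the difference through the scattering matrix, under smoothness hypotheses on the continuous spectrum. Our Lemma 5(ii) is the mechanism of these papers. Pushnitski's Hankel factorization, combined with the Hardy–Littlewood maximal theorem, would also give a dimension-free form of (1) with a worse constant, although we have not seen this recorded. For rank-one perturbations, Gebert [10] expressed the product of the cosines of the principal angles through the spectral shift function. To our knowledge, the sharp inequality (1), the simultaneous attack of Theorem 2 and the worst-case law of Theorem 3 are new.

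Several **tools** are borrowed. Lemma 1 is one-dimensional partial balayage [11], a technique recently used for weak-type inequalities in [12, 13]. Lemma 3 follows the pattern of vanishing lemmas for Riemann–Hilbert problems [14]. It uses an analytic correction of the phase, in the spirit of Helson and Szegő [15], and a known inequality for sector matrices [16]. Formula (2) is Löwner's, as used in [17].

## IV. Examples

Both examples are calculations from the theory, with no simulation.

**Equally spaced spectrum.** Let the squared singular values be $0,1,\dots,d-1$. By [1, 4], tilting one prescribed subspace by $\theta\le\pi/4$ costs $\sin2\theta$. Paying separately for all of them costs $(d-1)\sin2\theta$.

Instead, put $c=\theta/\pi$ and $S=\bigcup_{j=0}^{d-1}[j,j+c]$. The outlier (2) has energy $cd$, and its squared component at eigenvalue $j$ is
$$c\prod_{l=1}^{j}\Big(1-\frac cl\Big)\prod_{l=1}^{d-1-j}\Big(1+\frac cl\Big).$$
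After rescaling by $1/d$, the indicator of $S$ converges weakly to $c\,\mathbf 1_{[0,1]}$. Lemmas 4 and 5 then give $\liminf\varphi_r\ge\theta$ whenever $d\to\infty$ and $r/d$ tends to a point of $(0,1)$. For $\theta=45^\circ$ the adversary pays $d/4$ in place of $d-1$, and Theorem 1 shows that this is asymptotically the least possible.

**A one percent budget.** Let $\varepsilon=L/100$, and suppose all gaps in the window are shorter than $\varepsilon$. An adversary who knows $r$ causes an error of $90^\circ$ by placing the outlier along the $(r+1)^{\rm th}$ singular vector. Against a random cutoff, the error reaches $30^\circ$ with probability at most $6\%$, and its mean is below $8.9^\circ$, whatever the value of $d$.

## V. Proof

Write $\mathbf A=\mathbf X\mathbf X^\top$ and $\mathbf B=\mathbf A+\mathbf Y\mathbf Y^\top$, with eigenvalues $\alpha_j$ and $\beta_j$ in decreasing order. All the upper bounds come from the following statement, in which $\mathbf A$ may be any real symmetric matrix.

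**Proposition 1.** *Let $\theta\in(0,\pi/2)$. There is a set $\Omega\subset\mathbb R$ of measure at most $\pi\varepsilon/\theta$ with the following property. For $\mu\notin\Omega$, the spectral subspaces of $\mathbf A$ and $\mathbf B$ for the eigenvalues above $\mu$ have equal dimension, and their largest principal angle is at most $\theta$.*

Parts A–C prove this proposition and its consequences. Parts D and E construct the attacks.

### A. The exceptional cutoffs

Weyl's inequality gives $\beta_j\ge\alpha_j$. The *spectral shift function*
$$\xi(x):=\sum_j\mathbf 1_{[\alpha_j,\beta_j)}(x)=\#\{j:\beta_j>x\}-\#\{j:\alpha_j>x\}$$
is nonnegative and integer-valued, and $\int\xi=\operatorname{tr}(\mathbf B-\mathbf A)=\varepsilon$. Put $c:=\theta/\pi<1/2$.

**Lemma 1.** *For all $\mu$ outside a set of measure at most $\varepsilon/c$,*
$$\int_0^t(t-x)\big(\xi(\mu+x)+\xi(\mu-x)\big)\,dx\le ct^2\qquad\text{for all }t>0. \tag{4}$$

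*Proof.* Let
$$G(x)=\frac c2x^2-\int(x-u)_+\,\xi(u)\,du .$$
This function is continuously differentiable, and it is bounded below by $cx^2/4$ minus a constant. Let $G_*$ be its greatest convex minorant. We take the open set $\{G>G_*\}$ as the exceptional set.

If $G(\mu)=G_*(\mu)$, convexity of $G_*$ gives $G(\mu+t)+G(\mu-t)\ge2G(\mu)$. This is (4).

On each component $(a,b)$ of $\{G>G_*\}$, the function $G_*$ is affine. The component is bounded because $G_*$ grows quadratically. The affine function lies below $G$ everywhere and touches it at $a$ and $b$. Hence $G'(a)=G'(b)$, that is, $c(b-a)=\int_a^b\xi$. Summing over the components gives the bound. □

Let $\Omega$ consist of this exceptional set and the eigenvalues of $\mathbf A$ and $\mathbf B$. Fix $\mu\notin\Omega$. By subtracting $\mu\mathbf I$ from both matrices, we may **assume w.l.o.g.** that $\mu=0$.

Near $0$, the function $\xi$ is a constant integer, and (4) shows that this integer is at most $c$. So $\xi$ vanishes near $0$, and the positive spectral subspaces $X$ of $\mathbf A$ and $Z$ of $\mathbf B$ have equal dimension. It remains to bound their angle.

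### B. An analytic correction

The function $\rho(x):=\xi(x)+\xi(-x)$, for $x>0$, has compact support in $(0,\infty)$. For $s>0$ define
$$\psi(s):=\int_{\mathbb R}\frac{s\,\xi(x)}{x^2+s^2}\,dx=\int_0^\infty\frac{\rho(sx)}{1+x^2}\,dx .$$
If $\psi\le\theta$ held everywhere, the next lemma would hold with $k=0$. But (4) gives sharp control only of convex kernels, and $1/(1+x^2)$ is not convex. The function $k$ corrects for this.

**Lemma 2.** *There is a function $k$, bounded and continuous on $\operatorname{Re}\zeta\ge0$ and analytic on $\operatorname{Re}\zeta>0$, such that $k(\bar\zeta)=\overline{k(\zeta)}$ and*
$$|k(is)-i\tau|\le\theta\qquad\text{for all }s>0\text{ and }\tau\in[0,\psi(s)]. \tag{5}$$

*Proof.* Using the principal square root, define
$$k(\zeta):=\int_0^\infty\rho(x)\,\frac{\sqrt\zeta\,(\sqrt\zeta-\sqrt x)}{2\sqrt x\,(\sqrt x+\sqrt\zeta)(x+\zeta)}\,dx .$$
The regularity, boundedness and symmetry follow from the support of $\rho$. The kernel equals
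$$\frac{\zeta}{x^2-\zeta^2}-\frac{\sqrt\zeta}{2\sqrt x\,(x-\zeta)}.$$

Fix $s>0$, and set
$$h_0(x)=\frac{x^{-1/2}}{1+x^2},\qquad h_1(x)=\frac{x^{1/2}}{1+x^2},\qquad I_j=\int_0^\infty\rho(sx)\,h_j(x)\,dx .$$
The second form of the kernel gives
$$k(is)=i\psi(s)-\chi,\qquad \chi:=\tfrac12e^{i\pi/4}(I_1+iI_0).$$
Discs are convex, so it suffices to check (5) at the two endpoints. That is, we need $|\chi|\le\theta$ and $|k(is)|\le\theta$.

Differentiation gives
$$h_0''=\frac{35x^4+6x^2+3}{4x^{5/2}(1+x^2)^3},\qquad h_1''=\frac{15x^5-18x^3-x}{4x^{5/2}(1+x^2)^3}.$$
So $h_0$ is convex. The function $h_1+\frac25h_0$ is convex as well, because the numerator of its second derivative is
$$x^2(14x^2-18x+6)+\big(x-\tfrac12\big)^2+\big(15x^5-\tfrac{23}5x^2+\tfrac{19}{20}\big).$$
Here the first quadratic has negative discriminant. The last bracket is positive, since the AM–GM inequality gives $2\cdot\frac{15}2x^5+3\cdot\frac{19}{60}\ge5x^2$.

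Let $h$ be either of these two convex functions, and let $w(t)=\int_0^t(t-x)\rho(sx)\,dx$. Rescaling (4) gives $w(t)\le ct^2$. We integrate by parts twice, and all boundary terms vanish:
$$\int_0^\infty\rho(sx)h(x)\,dx=\int_0^\infty wh''\ \le\ c\int_0^\infty x^2h''(x)\,dx=2c\int_0^\infty h .$$
Since $\int_0^\infty h_0=\int_0^\infty h_1=\pi/\sqrt2$, we obtain
$$I_0\le\sqrt2\,\theta,\qquad I_1+\tfrac25I_0\le\tfrac75\sqrt2\,\theta .$$
Also $I_0,I_1\ge0$. So $(I_0,I_1)/(\sqrt2\,\theta)$ lies in the quadrilateral with vertices $(0,0)$, $(1,0)$, $(1,1)$ and $(0,\frac75)$. Each vertex has squared norm at most $2$. Therefore $|\chi|^2=(I_0^2+I_1^2)/4\le\theta^2$.

Finally, $x^{1/2}+x^{-1/2}\ge2$ gives $\operatorname{Im}\chi=(I_0+I_1)/(2\sqrt2)\ge\psi(s)/\sqrt2$. Hence
$$|k(is)|^2=|\chi|^2+\psi(s)^2-2\psi(s)\operatorname{Im}\chi\le|\chi|^2\le\theta^2. \qquad\square$$

### C. From eigenvalues to angles

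**Lemma 3.** *The largest principal angle $\varphi$ between $X$ and $Z$ is at most $\theta$.*

*Proof.* Suppose $\varphi>\theta$, and put $C=\cos\varphi$. We will produce an integral that vanishes although its integrand has positive real part. Let
$$\mathbf M(\zeta)=\mathbf I+\mathbf Y^\top(\mathbf A-\zeta)^{-1}\mathbf Y .$$

*Step 1: the phase of $\mathbf M$.* Take a complex unit vector $\mathbf e$, put $\mathbf u=\mathbf Y\mathbf e$, and let $\gamma_j$ be the eigenvalues of $\mathbf A+\mathbf u\mathbf u^*$ in decreasing order. Since $\mathbf A\preceq\mathbf A+\mathbf u\mathbf u^*\preceq\mathbf B$, we have $\alpha_j\le\gamma_j\le\beta_j$. For nonreal $\zeta$, the matrix determinant lemma gives
$$\mathbf e^*\mathbf M(\zeta)\mathbf e=\prod_j\frac{\gamma_j-\zeta}{\alpha_j-\zeta}=\exp\sum_j\int_{\alpha_j}^{\gamma_j}\frac{dx}{x-\zeta}.$$
Thus for $s>0$,
$$\mathbf e^*\mathbf M(is)\mathbf e\ \text{ is nonzero and has an argument in }[0,\psi(s)]. \tag{6}$$

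*Step 2: an integral identity.* Let $\mathbf x,\mathbf z$ be principal vectors for $\varphi$, and set
$$\mathbf w=\frac{\mathbf z-C\mathbf x}{\sin\varphi}\in X^\perp,\qquad \mathbf v=\frac{C\mathbf z-\mathbf x}{\sin\varphi}\in Z^\perp .$$
Then $\mathbf v-C\mathbf w=-\sin\varphi\,\mathbf x$ and $\mathbf w-C\mathbf v=\sin\varphi\,\mathbf z$. The rational functions
$$\mathbf f(\zeta)=\mathbf Y^\top(\mathbf B-\zeta)^{-1}\mathbf v,\qquad \mathbf g(\zeta)=\mathbf Y^\top(\mathbf A-\zeta)^{-1}\mathbf w$$
have only negative poles. The resolvent identity gives $\mathbf Y^\top(\mathbf A-\zeta)^{-1}=\mathbf M(\zeta)\mathbf Y^\top(\mathbf B-\zeta)^{-1}$. Therefore
$$\begin{aligned}\mathbf M\mathbf f-C\mathbf g&=-\sin\varphi\;\mathbf Y^\top(\mathbf A-\zeta)^{-1}\mathbf x,\\ \mathbf M^{-1}\mathbf g-C\mathbf f&=\phantom{-}\sin\varphi\;\mathbf Y^\top(\mathbf B-\zeta)^{-1}\mathbf z,\end{aligned}$$
and these two functions have only positive poles. It follows that
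$$J(\zeta):=e^{k(-\zeta)}\,\mathbf f(-\zeta)^\top(\mathbf M\mathbf f-C\mathbf g)(\zeta)+e^{-k(-\zeta)}\,\mathbf g(-\zeta)^\top(\mathbf M^{-1}\mathbf g-C\mathbf f)(\zeta)$$
is analytic on $\operatorname{Re}\zeta<0$, continuous up to the imaginary axis, and $O(|\zeta|^{-2})$ at infinity. By Cauchy's theorem, its integral along that axis is zero. Since $J(-is)=\overline{J(is)}$,
$$\int_0^\infty\operatorname{Re}J(is)\,ds=0. \tag{7}$$

*Step 3: positivity.* Fix $s>0$ and evaluate $\mathbf f,\mathbf g,\mathbf M$ at $is$. Write $k(is)=\sigma+i\omega$, and put
$$\gamma=\sqrt{\theta^2-\sigma^2},\qquad \mathbf N=e^{-i\omega}\mathbf M.$$
By (5) and (6), $\gamma$ is real, and every $\mathbf e^*\mathbf N\mathbf e$ is nonzero with argument in $[-\gamma,\gamma]$. As $\gamma<\pi/2$, the Hermitian part $\mathbf H$ of $\mathbf N$ is positive definite, and
$$\mathbf N=\mathbf H^{1/2}(\mathbf I+i\mathbf K)\mathbf H^{1/2},\qquad \mathbf K=\mathbf K^*,\quad\|\mathbf K\|\le\tan\gamma .$$
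The Hermitian part of $\mathbf N^{-1}$ is then $\mathbf H^{-1/2}(\mathbf I+\mathbf K^2)^{-1}\mathbf H^{-1/2}\succeq\cos^2\gamma\;\mathbf H^{-1}$.

Put $P=e^{\sigma/2}\|\mathbf H^{1/2}\mathbf f\|$ and $Q=e^{-\sigma/2}\cos\gamma\,\|\mathbf H^{-1/2}\mathbf g\|$, so that $|\mathbf f^*\mathbf g|\le PQ/\cos\gamma$. Then
$$\begin{aligned}\operatorname{Re}J(is)&=e^{\sigma}\operatorname{Re}(\mathbf f^*\mathbf N\mathbf f)+e^{-\sigma}\operatorname{Re}(\mathbf g^*\mathbf N^{-1}\mathbf g)-2C\cosh\sigma\,\operatorname{Re}(e^{-i\omega}\mathbf f^*\mathbf g)\\ &\ge P^2+Q^2-2\,\frac{C\cosh\sigma}{\cos\gamma}\,PQ .\end{aligned}$$
Moreover,
$$\ln\frac{\cos\gamma}{\cos\theta}=\int_\gamma^\theta\tan t\,dt\ \ge\ \frac{\theta^2-\gamma^2}2=\frac{\sigma^2}2\ \ge\ \ln\cosh\sigma .$$
Combining the last two displays,
$$\operatorname{Re}J(is)\ge\Big(1-\frac{\cos\varphi}{\cos\theta}\Big)(P^2+Q^2).$$

The first factor is positive, so (7) forces $\mathbf g\equiv\mathbf 0$. Then $(\mathbf B-\zeta)^{-1}\mathbf w=(\mathbf A-\zeta)^{-1}\mathbf w$ has no positive poles, which means $\mathbf w\perp Z$. This contradicts $\mathbf w^\top\mathbf z=\sin\varphi>0$. □

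This completes the proof of Proposition 1.

*Proof of (1), Theorem 3(a) and the remarks.* Apply Proposition 1 with an angle $\theta'<\theta$. If the $r^{\rm th}$ gap contains a point outside $\Omega$, then the two spectral subspaces at that point are $X_r$ and $Z_r$, so $\varphi_r\le\theta'$. Hence all the gaps counted in (1) lie in $\Omega$. They are disjoint, and letting $\theta'\uparrow\theta$ gives (1).

Dividing (1) by $L$ gives the tail bound in (3), and integrating that bound over $\theta\in(0,\pi/2)$ gives the mean. Remark 1 holds because the two dimensions agree outside $\Omega$.

For Remark 2, write the perturbation as $\mathbf E_+-\mathbf E_-$, with $\mathbf E_\pm\succeq0$ of traces $\varepsilon_\pm$. Apply Proposition 1 to the pairs
$$\mathbf A\preceq\mathbf A+\mathbf E_+\qquad\text{and}\qquad \mathbf A+\mathbf E_+-\mathbf E_-\preceq\mathbf A+\mathbf E_+,$$
with angles $\theta'\sqrt{\varepsilon_\pm}/(\sqrt{\varepsilon_+}+\sqrt{\varepsilon_-})$, omitting a pair whose energy is zero. Outside the union of the two exceptional sets, the triangle inequality bounds the total angle by $\theta'$, and we conclude as before. For the nuclear norm bound, take $\mathbf E_\pm$ to be the positive and negative parts of $\mathbf E$. □

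### D. Proof of Theorem 2

Let $S$ be as in (2), and put
$$F(\zeta)=\prod_j\frac{b_j-\zeta}{a_j-\zeta}=\exp\int_S\frac{dx}{x-\zeta}.$$
Partial fractions give
$$F(\zeta)=1+\sum_j\frac{p_j}{a_j-\zeta},\qquad \frac1{F(\zeta)}=1-\sum_j\frac{q_j}{b_j-\zeta}, \tag{8}$$
with $p_j$ as in (2) and $q_j=(b_j-a_j)\prod_{l\ne j}\frac{a_l-b_j}{b_l-b_j}$. These numbers are positive because the intervals are disjoint.

**Lemma 4.** *The outlier $\mathbf y_S$ has energy $|S|$. It replaces one copy of each eigenvalue $a_j$ by $b_j$, and leaves $\mathbf A$ unchanged on the orthogonal complement of the $\mathbf u_j$. If $\mu\notin S$ lies in the $r^{\rm th}$ gap, then*
$$\sin\varphi_r\ge\|\mathbf T\|,\qquad \mathbf T:=\left(\frac{\sqrt{q_lp_j}}{b_l-a_j}\right)_{b_l>\mu>a_j}. \tag{9}$$
*If moreover $[a_-,b_-]$ and $[a_+,b_+]$ are the intervals of $S$ nearest to $\mu$ from below and above, then*
$$\|\mathbf T\|^2\ge\frac{b_--a_-}{a_+-a_-}\cdot\frac{b_+-a_+}{b_+-b_-}. \tag{10}$$

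*Proof.* Expanding $F$ at infinity gives $\sum_jp_j=|S|$. Since $F(b_l)=0$ and $F'(b_l)=1/q_l$, the vector
$$\sum_j\frac{\sqrt{q_lp_j}}{b_l-a_j}\,\mathbf u_j$$
is a unit eigenvector of $\mathbf B$ with eigenvalue $b_l$. If $\mu\notin S$, no eigenvalue crosses $\mu$. These eigenvectors then lie in $Z_r$ for $b_l>\mu$, while $\mathbf u_j\in X_r^\perp$ for $a_j<\mu$. This proves (9).

Next, factor $F=F_-F_+$ according to whether an interval lies below or above $\mu$. The two functions below vanish at infinity and have the indicated expansions:
$$\Phi(\zeta):=\frac{F_-(\zeta)}{\zeta-b_-}=\sum_{a_j<\mu}\frac{s_j\sqrt{p_j}}{\zeta-a_j},\qquad \Psi(\zeta):=\frac1{F_+(\zeta)(a_+-\zeta)}=\sum_{b_l>\mu}\frac{t_l\sqrt{q_l}}{b_l-\zeta}.$$
Comparing residues with (8) gives
$$s_j=\sqrt{p_j}\,\Psi(a_j)\,\frac{a_+-a_j}{b_--a_j}>0,\qquad t_l=\sqrt{q_l}\,\Phi(b_l)\,\frac{b_l-b_-}{b_l-a_+}>0 .$$
Using $b_l\ge b_+$ and $a_j\le a_-$, we obtain
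$$(\mathbf T\mathbf s)_l=\sqrt{q_l}\,\Phi(b_l)\ge\frac{b_+-a_+}{b_+-b_-}\,t_l,\qquad (\mathbf T^\top\mathbf t)_j=\sqrt{p_j}\,\Psi(a_j)\ge\frac{b_--a_-}{a_+-a_-}\,s_j .$$
Taking norms and multiplying gives (10). □

Now take the set $S$ of Theorem 2. Each of its connected components starts at an eigenvalue, so (2) applies, and $|S|\le2\sin\theta\sum_{r\in R}\Delta_r$. Fix $r\in R$.

Suppose first that some $\mu$ in the $r^{\rm th}$ gap lies outside $S$. The two components nearest to $\mu$ have lengths at least $\Delta_r\sin\theta$, and the distance between them is at most $\Delta_r(1-\sin\theta)$. Both factors in (10) are then at least $\sin\theta$, so $\varphi_r\ge\theta$.

Otherwise $S$ covers the gap, and $\alpha_r$ is an interior point of a component of $S$. Then $\mathbf A$ and $\mathbf B$ have the same eigenspace $V\subset X_r$ for the eigenvalue $\alpha_r$. Also, $\mathbf B$ has exactly $r+1$ eigenvalues that are at least $\alpha_r$. Every choice of $Z_r$ is therefore orthogonal to some nonzero vector of $V$, so $\varphi_r=\pi/2$. □

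### E. Proof of Theorem 3(b)

We first extend (8) and (9) to measurable functions $\xi$ with values in $[0,1]$, supported in a fixed compact interval. Let
$$F_\xi(\zeta)=\exp\int\frac{\xi(x)}{x-\zeta}\,dx.$$
On the upper half-plane its argument lies in $[0,\pi]$, so $F_\xi$ and $-1/F_\xi$ have nonnegative imaginary part there. The Herglotz representation [18] gives positive measures $p,q$ on the same interval, each of mass $\int\xi$, such that
$$F_\xi(\zeta)=1+\int\frac{dp(x)}{x-\zeta},\qquad\frac1{F_\xi(\zeta)}=1-\int\frac{dq(x)}{x-\zeta}.$$
Define
$$T_\xi(\mu):=\sup_{f,g}\iint\frac{f(x)\,g(x')}{x-x'}\,dq(x)\,dp(x').$$
The supremum is over continuous $f,g\ge0$, compactly supported in $(\mu,\infty)$ and $(-\infty,\mu)$ respectively, with $\int f^2dq\le1$ and $\int g^2dp\le1$. For $\xi=\mathbf 1_S$ and $\mu\notin S$ in the $r^{\rm th}$ gap, (9) gives
$$\sin\varphi_r\ge T_{\mathbf 1_S}(\mu). \tag{11}$$

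**Lemma 5.** *(i) If $\xi_n\to\xi$ weakly as measures and $\mu_n\to\mu$, then $\liminf T_{\xi_n}(\mu_n)\ge T_\xi(\mu)$.*

*(ii) If $\xi$ equals a constant $c\in(0,1/2]$ near $\mu$, then $T_\xi(\mu)\ge\sin\pi c$.*

*Proof.* (i) The functions $F_{\xi_n}^{\pm1}$ converge pointwise off the real axis, so $p_n\to p$ and $q_n\to q$ weakly. Fix $f,g$ admissible for $(\xi,\mu)$. For large $n$ their supports lie on the correct sides of $\mu_n$. The double integral and both normalizing integrals converge, because their integrands are continuous. Taking the supremum over $f,g$ proves the claim.

(ii) Near $\mu$, the function $F_\xi$ extends continuously to the real axis from above. Its boundary values are $D(x)e^{i\pi c}$, with $D$ positive and continuous. By Stieltjes inversion, $p$ and $q$ have continuous densities there:
$$p'=\frac{D\sin\pi c}{\pi},\qquad q'=\frac{\sin\pi c}{\pi D}.$$
The kernel $1/(x+x')$ has operator norm exactly $\pi$ on $L^2(0,\infty)$; this is Hilbert's inequality with its sharp constant [19]. The norm is approached by nonnegative continuous functions of compact support. By dilation invariance, these supports can be taken arbitrarily close to $0$. Placing the two functions on opposite sides of $\mu$ gives
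$$T_\xi(\mu)\ge\pi\sqrt{p'(\mu)q'(\mu)}=\sin\pi c. \qquad\square$$

Part (i) lets the adversary concentrate the energy on a finer scale while keeping the damage already done. We now do this repeatedly.

*The Cantor-like construction.* Fix levels $\eta=c_0<c_1<\dots<c_m=1/2$ and a tolerance $\kappa>0$. We construct finite unions of intervals $W=S_0\supset S_1\supset\dots\supset S_m$, with $|S_l|=\varepsilon/c_l$, such that $\xi_l:=c_l\mathbf 1_{S_l}$ satisfies
$$\big|\{\mu\in W:\ T_{\xi_l}(\mu)>\sin\pi c_j-\kappa\}\big|>\frac{\varepsilon}{c_j}-\kappa\qquad\text{for }j=0,\dots,l. \tag{12}$$
These sets are measurable, since $T_{\xi_l}$ is lower semicontinuous by Lemma 5(i). For $l=0$, (12) follows from Lemma 5(ii).

Given $S_l$, cut each of its intervals into $N$ equal pieces, and form $S_{l+1}$ by keeping the leftmost fraction $c_l/c_{l+1}$ of every piece. As $N\to\infty$, the function $\xi_{l+1}$ converges weakly to $\xi_l$. By Lemma 5(i) and Fatou's lemma, the strict inequalities (12) for $j\le l$ also hold for $\xi_{l+1}$ once $N$ is large. The inequality for $j=l+1$ follows from Lemma 5(ii) on the interior of $S_{l+1}$. This completes the induction.

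*Passing to the data.* For the $n^{\rm th}$ data matrix, with eigenvalues $\alpha_r$, let
$$S^{(n)}=\bigcup_r\Big[\alpha_{r+1},\ \alpha_{r+1}+\int_{\alpha_{r+1}}^{\alpha_r}\xi_m\Big],$$
where the union runs over the gaps on which the integral is positive. Since $\xi_m\le1/2$, each interval occupies at most the lower half of its gap. So the intervals are disjoint, and $\mathbf y_{S^{(n)}}$ is defined and has energy $\varepsilon$.

The functions $\mathbf 1_{S^{(n)}}$ and $\xi_m$ have the same integral over every gap. The gaps meeting $W$ shrink to zero, so $\mathbf 1_{S^{(n)}}\to\xi_m$ weakly.

Let $\mu\in W$ lie outside the countable set of eigenvalues of all the matrices. Choose $\mu_n$ in the open upper half of the gap that contains $\mu$. Then $\mu_n\notin S^{(n)}$ and $\mu_n\to\mu$. By (11) and Lemma 5(i),
$$\liminf_n\,\sin\varphi_{r(\mu)}\ge T_{\xi_m}(\mu).$$
Fatou's lemma and (12) now give
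$$\liminf_n\ \mathbb P\big(\sin\varphi>\sin\pi c_j-\kappa\big)>\frac{\eta}{c_j}-\frac\kappa L\qquad\text{for }j=0,\dots,m .$$

Let $\kappa$ and the spacing of the levels tend to zero, slowly enough in $n$ that the finitely many inequalities in use hold for the $n^{\rm th}$ matrix once $n$ is large. This yields one sequence of outliers.

If $\theta<\pi\eta$, the level $c_0$ gives $\mathbb P(\varphi\ge\theta)\to1$. If $\pi\eta\le\theta<\pi/2$, take any $c\in(\theta/\pi,1/2)$ and levels that converge to $c$. This gives $\liminf\mathbb P(\varphi\ge\theta)\ge\eta/c$, and we let $c\downarrow\theta/\pi$. Together with part (a), this proves part (b).

Finally, fix $\theta<\pi/2$ and choose $\eta\le\theta/\pi$. Along this sequence, the left side of (1) is at least $L\,\mathbb P(\varphi\ge\theta)$, which tends to $\pi\varepsilon/\theta$. So the constant in Theorem 1 is optimal. □
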